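# On a penalty proof of M-stationarity conditions in MPECs

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 90C30, 90C33, 90C46.

*Key words and phrases.* Equilibrium constraints, M-stationarity, calmness, constant rank, quadratic penalty.

**Abstract.** A mathematical program with equilibrium constraints (MPEC) over a set given by $C^2$ inequalities can be written with or without the lower-level multipliers. Assuming the Mangasarian–Fromovitz constraint qualification (CQ) for this set, Adam, Henrion and Outrata compared the M-stationarity conditions of the two forms. We give a short proof of all four statements of their main theorem. The first three concern the Constant Rank CQ and two of its special cases, and they follow from one sequence of penalized problems. The fourth, the equivalence of both forms under the Linear Independence CQ, follows from a change of variables. The proof also sharpens the second statement: under the Mangasarian–Fromovitz and Constant Rank CQs, calmness of the original perturbation mapping at a local solution yields the explicit stationarity conditions for every lower-level multiplier.

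## 1 Introduction

Since the work of Ye and Ye [13], calmness has been a standard hypothesis in deriving M-stationarity conditions for *mathematical programs with equilibrium constraints* (MPECs). We are concerned with the problem

$$
\underset{x,y}{\text{minimize}}\ \ \varphi(x,y)\quad\text{subject to}\quad 0\in F(x,y)+\hat N_\Gamma(y),\quad x\in\omega. \tag{1}
$$

Here $\omega\subset\mathbb R^n$ is closed, $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ are $C^1$, and $\Gamma=\{y\mid q(y)\le0\}$ with $q:\mathbb R^m\to\mathbb R^s$ of class $C^2$. Put

$$
\mathscr L(x,y,\lambda):=F(x,y)+\nabla q(y)^\top\lambda,\qquad 
C:=\{(\sigma,\lambda)\in\mathbb R^s_-\times\mathbb R^s_+\mid \sigma^\top\lambda=0\}.
$$

Expressing the normals to $\Gamma$ through multipliers leads to the *enhanced* MPEC

$$
\underset{x,y,\lambda}{\text{minimize}}\ \ \varphi(x,y)\quad\text{subject to}\quad \mathscr L(x,y,\lambda)=0,\quad (q(y),\lambda)\in C,\quad x\in\omega. \tag{2}
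$$

The stationarity conditions of (2) are explicit, while those of (1) contain a coderivative. On the other hand, (1) may satisfy the calmness condition although (2) violates it at every multiplier [1, 5]. The main theorem of Adam, Henrion and Outrata [1, Theorem 4.3] gives conditions under which a local solution of (1) satisfies the explicit system. Benko and Mehlitz [3] later studied this comparison for general programs with implicit variables, by means of coderivative calculus.

The proof in [1] obtains stationarity from calmness properties of (2) and of its complementarity part. These are derived from an intersection theorem for calm multifunctions, the Mordukhovich criterion, an error bound under constant rank, and uniform estimates for multiplier sets. The proof also imports the optimality conditions of [13] and the coderivative formulas of [7].

The aim of this paper is to prove the theorem without these tools. We penalize the equation $\mathscr L=0$ in (2) and retain the other constraints. A point $(x,y,\lambda)$ satisfying the retained constraints solves the generalized equation in (1) with the perturbation $\mathscr L(x,y,\lambda)$. Since the objective does not contain $\lambda$, calmness of the *original* problem bounds the penalty multipliers directly. Thus we never have to correct $\lambda$ to a nearby exact multiplier, which is the hardest step in [1]. The intermediate calmness results [1, Theorems 3.1 and 4.2] are bypassed and are not reproved here, apart from the linearly independent case that the main theorem itself asserts.

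The individual devices are classical. The penalty argument goes back to McShane [11]. Kanzow and Schwartz [9] used such an argument for an elementary proof of M-stationarity, and their work is the closest to ours in method. Harder [6] gave another elementary proof, and partial penalization of MPECs was studied in [10]. In [6, 9] the qualification condition is imposed on the complementarity-constrained program itself. The passage from calmness to a lower bound on the objective is the exact penalty principle of [4, 13]. Our contribution is to apply this bound for (1) inside a partial penalization of (2).

Section 2 states the setting and proves two lemmas. Section 3 treats linearly independent constraints. Section 4 contains the penalty argument, which does not use Section 3, and the main theorem. Result numbers and comparisons involving [1] refer to its preprint version.

Norms are Euclidean, $\nabla q_i(y)$ is the $i$th row of the Jacobian $\nabla q(y)$, and $\operatorname{supp}c:=\{i\mid c_i\neq0\}$.

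## 2 Problem setting and preliminaries

We fix a feasible point $(\bar x,\bar y)$ of (1) and assume, as in [1], that $q(\bar y)=0$. Constraints inactive at $\bar y$ can be deleted. They do not affect $\Gamma$ near $\bar y$, and their multipliers vanish there, also under the small perturbations considered below.

### 2.1 Background from variational analysis

For a closed set $A$ and $\bar u\in A$, the *regular normal cone* $\hat N_A(\bar u)$ consists of all $\xi$ with $\langle\xi,u-\bar u\rangle\le o(\|u-\bar u\|)$ for $u\in A$. In particular, it contains $-\nabla f(\bar u)$ if $\bar u$ locally minimizes a smooth function $f$ on $A$. The *limiting normal cone* $N_A(\bar u)$ consists of all limits of vectors $\xi^k\in\hat N_A(u^k)$ with $u^k\to\bar u$. Both cones are empty outside $A$.

The *coderivative* of a multifunction $S$ is given by

$$
D^*S(z,u)(v):=\{\xi\mid(\xi,-v)\in N_{\operatorname{gph}S}(z,u)\}.
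$$

**Definition 2.1** *A multifunction $S$ is calm at $(0,\bar u)\in\operatorname{gph}S$ if there is $\kappa\geq0$ such that, for all $(z,u)\in\operatorname{gph}S$ near $(0,\bar u)$, some $u^*\in S(0)$ satisfies $\|u-u^*\|\le\kappa\|z\|$.*

**Definition 2.2** *At $\bar y$, the system $q(y)\le 0$ satisfies*

- *the Linear Independence CQ (LICQ) if $\nabla q(\bar y)$ has rank $s$;*
- *the Mangasarian–Fromovitz CQ (MFCQ) if $\nabla q(\bar y)^\top c=0$ and $c\ge0$ imply $c=0$;*
- *the Constant Rank CQ (CRCQ) if, for each index set $J$, the rank of $\{\nabla q_i(y)\}_{i\in J}$ is constant near $\bar y$;*
- *the Full Rank CQ (FRCQ) if, for each $J$, the rank of $\{\nabla q_i(\bar y)\}_{i\in J}$ is $\min\{|J|,m\}$.*

MFCQ is assumed throughout. We use two textbook rules for normal cones. First, by [12, Theorem 6.14], MFCQ gives

$$
\hat N_\Gamma(y)=N_\Gamma(y)=\{\nabla q(y)^\top\lambda\mid(q(y),\lambda)\in C\}\quad\text{for all } y \text{ near }\bar y. \tag{3}
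$$

Second, by [12, Exercise 6.7], if $G$ is $C^1$, $A$ is closed, $G(u)\in A$ and $\nabla G(u)$ is surjective, then

$$
N_{G^{-1}(A)}(u)=\nabla G(u)^\top N_A(G(u)). \tag{4}
$$

Rule (4) is needed only in Section 3.

### 2.2 Problem setting

The constraints of (1) and (2) give rise to the perturbation mappings

$$
\begin{aligned}
M(z)&:=\{(x,y)\mid x\in\omega,\ z\in F(x,y)+N_\Gamma(y)\},\\
\tilde M(z_1,z_2)&:=\{(x,y,\lambda)\mid x\in\omega,\ \mathscr L(x,y,\lambda)=z_1,\ (q(y)+z_2,\lambda)\in C\}.
\end{aligned}
$$

For $y$ near $\bar y$, formula (3) shows that $M(0)$ describes feasibility in (1) and that

$$
(x,y)\in M(z)\iff (x,y,\lambda)\in\tilde M(z,0)\ \text{ for some }\lambda. \tag{5}
$$

Hence the multiplier set $\Lambda:=\{\lambda\ge0\mid\mathscr L(\bar x,\bar y,\lambda)=0\}$ is nonempty.

The M-stationarity conditions for (1) ask for $v\in\mathbb R^m$ with

$$
\begin{aligned}
0&\in\nabla_x\varphi(\bar x,\bar y)+\nabla_xF(\bar x,\bar y)^\top v+N_\omega(\bar x),\\
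0&\in\nabla_y\varphi(\bar x,\bar y)+\nabla_yF(\bar x,\bar y)^\top v+D^*N_\Gamma(\bar y,-F(\bar x,\bar y))(v).
\end{aligned}\tag{6}
$$

For $\bar\lambda\in\Lambda$ write $\bar u:=(\bar x,\bar y,\bar\lambda)$. Given $\alpha\ge0$, consider the following system in $(v,c)\in\mathbb R^m\times\mathbb R^s$:

$$0\in\alpha\nabla_x\varphi(\bar x,\bar y)+\nabla_xF(\bar x,\bar y)^\top v+N_\omega(\bar x),\tag{7a}$$

$$0=\alpha\nabla_y\varphi(\bar x,\bar y)+\nabla_y\mathscr L(\bar u)^\top v+\nabla q(\bar y)^\top c,\tag{7b}$$

$$\nabla q_i(\bar y)v=0\qquad\text{if }\bar\lambda_i>0,\tag{7c}$$

$$c_i\,\nabla q_i(\bar y)v=0\quad\text{or}\quad\big(c_i\ge0\text{ and }\nabla q_i(\bar y)v\ge0\big)\qquad\text{if }\bar\lambda_i=0.\tag{7d}$$

We call $\bar u$ *M-stationary for* (2) if (7) is solvable with $\alpha=1$. This is system (9) of [1], where $w=-c$. The qualification condition (42) of [1] reads:

$$
\text{every solution }(v,c)\text{ of (7) with }\alpha=0\text{ has }v=0. \tag{8}
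$$

The two optimality theorems compared in [1] are the following. We use neither of them.

- **(A)** [1, Theorem 2.1]: if $(\bar x,\bar y)$ solves (1) locally and $M$ is calm at $(0,\bar x,\bar y)$, then (6) is solvable.
- **(B)** [1, Theorem 2.2]: if $\bar u$ solves (2) locally and $\tilde M$ is calm at $(0,0,\bar u)$, then $\bar u$ is M-stationary for (2).

### 2.3 Auxiliary results

We begin with the penalty principle of [11].

**Lemma 2.1** *Let $D$ be a closed subset of a Euclidean space, let $f$ and $r$ be continuous, and let $\bar u$ locally minimize $f$ on $\{u\in D\mid r(u)=0\}$. Put*

$$
f_k(u):=f(u)+\tfrac k2\|r(u)\|^2+\tfrac12\|u-\bar u\|^2 .
$$

*Then, for large $k$, there are local minimizers $u^k$ of $f_k$ on $D$ with $f_k(u^k)\le f(\bar u)$ and $u^k\to\bar u$.*

*Proof.* Take a closed ball $U$ around $\bar u$ within which $\bar u$ is a global minimizer, and let $u^k$ minimize $f_k$ on $D\cap U$. Then $f_k(u^k)\le f_k(\bar u)=f(\bar u)$, which forces $r(u^k)\to0$. Each cluster point $u$ is therefore feasible and satisfies $f(u)+\frac12\|u-\bar u\|^2\le f(\bar u)\le f(u)$. So $u^k\to\bar u$, and $u^k$ is eventually interior to $U$. □

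The next lemma is Janin's multiplier rule [8] with a uniform bound. For completeness we include the familiar proof via Carathéodory's theorem, cf. [2].

**Lemma 2.2** *Under CRCQ at $\bar y$ there are a neighborhood $Y$ of $\bar y$ and $\gamma>0$ with the following property. If $I\subset\{1,\dots,s\}$ and $\hat y\in Y$ locally minimizes a $C^1$ function $f$ subject to $q_i(y)=0$ $(i\in I)$ and $q_i(y)\le0$ $(i\notin I)$, then some $c\in\mathbb R^s$ satisfies*

$$
\nabla f(\hat y)+\nabla q(\hat y)^\top c=0,\qquad\|c\|\le\gamma\|\nabla f(\hat y)\|,
$$

$$
c_i\ge0\ \text{ if } i\notin I,\qquad c_i=0\ \text{ if } q_i(\hat y)<0. \tag{9}
$$

*Proof.* Call an index set $J$ independent if $\{\nabla q_i(\bar y)\}_{i\in J}$ is linearly independent. There are finitely many such sets. By continuity, we can choose $\gamma$ and an open neighborhood $Y$, on which the ranks in CRCQ are constant, such that

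$$
\|c\|\le\gamma\|\nabla q(y)^\top c\|\quad\text{whenever }y\in Y\text{ and }\operatorname{supp}c\text{ is independent.} \tag{10}
$$

Apply Lemma 2.1 at $\hat y$ with $D=\mathbb R^m$, $r_i=q_i$ for $i\in I$ and $r_i=\max\{q_i,0\}$ otherwise. Since $\|r\|^2$ is $C^1$, we obtain $y^k\to\hat y$ and $c^k:=kr(y^k)$ with

$$
\nabla q(y^k)^\top c^k\to-\nabla f(\hat y).
$$

For large $k$ we have $y^k\in Y$, and $c^k$ satisfies (9).

Now apply Carathéodory's theorem for cones to the vectors $c^k_i\nabla q_i(y^k)$. It allows us to multiply the $c_i^k$ by nonnegative factors, without changing $\nabla q(y^k)^\top c^k$, so that the gradients $\nabla q_i(y^k)$, $i\in\operatorname{supp}c^k$, become linearly independent. This preserves (9), and the new support is independent by CRCQ. By (10) the new sequence is bounded, and any of its cluster points has the required properties. □

## 3 Relations between the two forms under LICQ

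Under LICQ the multiplier is a smooth function of the other variables. This lets us match the assumptions and conclusions of (A) and (B) one by one. In part (ii), the idea of first removing the perturbation $z_2$ comes from the proof of [1, Theorem 3.1]. The coderivative formula derived in part (iii) is known [7, Theorem 3.1].

**Proposition 3.1** *Let LICQ hold at $\bar y$, so that $\Lambda=\{\bar\lambda\}$. Then:*

(i) *$(\bar x,\bar y)$ solves (1) locally if and only if $\bar u$ solves (2) locally;*

(ii) *$M$ is calm at $(0,\bar x,\bar y)$ if and only if $\tilde M$ is calm at $(0,0,\bar u)$;*

(iii) *$v$ satisfies (6) if and only if, for some $c$, the pair $(v,c)$ satisfies (7) with $\alpha=1$.*

*Proof.* Choose an $m\times(m-s)$ matrix $B$ such that $(\nabla q(y)^\top,B)$ is invertible for $y$ near $\bar y$. For these $y$, the function

$$
\mu(z,x,y):=\big(\nabla q(y)\nabla q(y)^\top\big)^{-1}\nabla q(y)\,\big(z-F(x,y)\big)
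$$

is $C^1$. It satisfies $\mu(0,\bar x,\bar y)=\bar\lambda$, and (5) becomes

$$
(x,y,\lambda)\in\tilde M(z,0)\iff(x,y)\in M(z)\ \text{ and }\ \lambda=\mu(z,x,y). \tag{11}
$$

(i) By (11) with $z=0$, dropping $\lambda$ is a homeomorphism between the two feasible sets near the reference points. It preserves the objective.

(ii) All points below are close to the reference points, and the constants in $O(\cdot)$ are uniform. Suppose that $\tilde M$ is calm and $(x,y)\in M(z)$. By (11), the triple $(x,y,\mu(z,x,y))$ lies within $O(\|z\|)$ of a point of $\tilde M(0,0)$. Dropping the last component shows that $M$ is calm.

Conversely, suppose that $M$ is calm. Let $(x,y,\lambda)\in\tilde M(z_1,z_2)$ and $\delta:=\|z_1\|+\|z_2\|$. The inverse function theorem for $y\mapsto(q(y),B^\top y)$ provides $y'=y+O(\delta)$ with $q(y')=q(y)+z_2$. Then $z':=\mathscr L(x,y',\lambda)=O(\delta)$ and $(x,y',\lambda)\in\tilde M(z',0)$. By (11), $(x,y')\in M(z')$ and $\lambda=\mu(z',x,y')$. Calmness gives $(x^*,y^*)\in M(0)$ within $O(\delta)$ of $(x,y')$. As $\mu$ is locally Lipschitz, the point $(x^*,y^*,\mu(0,x^*,y^*))\in\tilde M(0,0)$ lies within $O(\delta)$ of $(x,y,\lambda)$.

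(iii) The set $C$ is a product of $s$ copies of $(\mathbb R_-\times\{0\})\cup(\{0\}\times\mathbb R_+)$. The regular normal cone to this planar set is $\{0\}\times\mathbb R$ on the first open ray, $\mathbb R\times\{0\}$ on the second, and $\mathbb R_+\times\mathbb R_-$ at the origin. Taking limits, we see that (7c) and (7d) together mean

$$
(c,-\nabla q(\bar y)v)\in N_C(0,\bar\lambda). \tag{12}
$$

For $t\in\mathbb R^{m-s}$ define

$$
E(y,\lambda,t):=(y,\nabla q(y)^\top\lambda+Bt),\qquad Q(y,\lambda,t):=(q(y),\lambda,t).
$$

By (3) and the choice of $B$, the sets $E^{-1}(\operatorname{gph}N_\Gamma)$ and $Q^{-1}(C\times\{0\})$ coincide near $(\bar y,\bar\lambda,0)$. At this point $\nabla E$ is invertible and $\nabla Q$ is surjective, so (4) gives

$$
\nabla E^\top N_{\operatorname{gph}N_\Gamma}(\bar y,-F(\bar x,\bar y))
=\{(\nabla q(\bar y)^\top c,d)\mid(c,d)\in N_C(0,\bar\lambda)\}\times\mathbb R^{m-s}.
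$$

With $H:=\sum_i\bar\lambda_i\nabla^2q_i(\bar y)$ we have $\nabla E^\top(\xi,-v)=(\xi-Hv,-\nabla q(\bar y)v,-B^\top v)$. Since $\nabla E^\top$ is injective, it follows that

$$
D^*N_\Gamma(\bar y,-F(\bar x,\bar y))(v)=\{Hv+\nabla q(\bar y)^\top c\mid c\text{ satisfies (12)}\}.
$$

Inserting this into (6) and using $\nabla_y\mathscr L(\bar u)=\nabla_yF(\bar x,\bar y)+H$ gives exactly (7) with $\alpha=1$. □

## 4 Main results

The following proposition treats both qualification conditions with the same sequence. They enter only in the last step, to exclude $\alpha=0$.

**Proposition 4.1** *Let $(\bar x,\bar y)$ solve (1) locally, let MFCQ and CRCQ hold at $\bar y$, and let $\bar\lambda\in\Lambda$. If $\bar\lambda$ satisfies (8), or if $M$ is calm at $(0,\bar x,\bar y)$, then $\bar u=(\bar x,\bar y,\bar\lambda)$ is M-stationary for (2).*

*Proof. Step 1: penalization.* By (5), $\bar u$ solves (2) locally. Apply Lemma 2.1 with $f=\varphi$, $r=\mathscr L$ and

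$$
D:=\{(x,y,\lambda)\mid x\in\omega,\ (q(y),\lambda)\in C\}.
$$

This gives local minimizers $u^k=(x^k,y^k,\lambda^k)\to\bar u$ of $f_k$ on $D$. Put $z^k:=\mathscr L(u^k)$ and $v^k:=kz^k$. The inequality $f_k(u^k)\le f(\bar u)$ implies

$$
\tfrac k2\|z^k\|^2\le\varphi(\bar x,\bar y)-\varphi(x^k,y^k). \tag{13}
$$

The gradients of $f_k$ at $u^k$ with respect to $x$, $y$ and $\lambda$ are

$$
\begin{aligned}
a^k&:=\nabla_x\varphi(x^k,y^k)+\nabla_xF(x^k,y^k)^\top v^k+x^k-\bar x,\\
b^k&:=\nabla_y\varphi(x^k,y^k)+\nabla_y\mathscr L(u^k)^\top v^k+y^k-\bar y,\\
e^k&:=\nabla q(y^k)v^k+\lambda^k-\bar\lambda .
\end{aligned}
$$

We vary one variable at a time within $D$.

- The variable $x$ ranges over $\omega$. Hence $-a^k\in\hat N_\omega(x^k)$.
- The variable $y$ is subject to the constraints of Lemma 2.2 with $I=\operatorname{supp}\lambda^k$. For large $k$ we obtain $c^k$ with $b^k+\nabla q(y^k)^\top c^k=0$ and $\|c^k\|\le\gamma\|b^k\|$, satisfying (9) at $\hat y=y^k$.
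- If $q_i(y^k)=0$, then $\lambda_i$ ranges over $\mathbb R_+$. Hence $e_i^k\ge0$, with equality if $\lambda^k_i>0$.

Thus each index $i$ falls into one of three cases:

$$
\begin{cases}
e_i^k=0&\text{if }\lambda_i^k>0,\\
c_i^k=0&\text{if }q_i(y^k)<0,\\
c_i^k\ge0,\ e_i^k\ge0&\text{if }\lambda_i^k=q_i(y^k)=0.
\end{cases}\tag{14}
$$

*Step 2: passage to the limit.* Let $\alpha_k:=1/(1+\|v^k\|)$. Since $\|c^k\|\le\gamma\|b^k\|=O(1+\|v^k\|)$, a subsequence of $\alpha_k(1,v^k,c^k)$ converges to some $(\alpha,v,c)$ with $\alpha\ge0$ and $\alpha+\|v\|=1$.

Multiplying the relations for $a^k$ and $b^k$ by $\alpha_k$ and taking limits gives (7a) and (7b). Further, $\alpha_ke^k\to\nabla q(\bar y)v$, so (14) gives (7d). If $\bar\lambda_i>0$, then eventually the first case of (14) applies, which gives (7c). Since (7) is positively homogeneous in $(\alpha,v,c)$, it remains to show that $\alpha>0$.

*Step 3: positivity of $\alpha$.* Under (8), $\alpha=0$ would imply $v=0$, contradicting $\alpha+\|v\|=1$.

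Suppose instead that $M$ is calm with constant $\kappa$. By (5), $(x^k,y^k)\in M(z^k)$, and $z^k\to0$. So for large $k$ some point of $M(0)$ lies within $\kappa\|z^k\|$ of $(x^k,y^k)$. These points tend to $(\bar x,\bar y)$, hence their objective values are eventually at least $\varphi(\bar x,\bar y)$. With a local Lipschitz constant $\ell$ of $\varphi$, we can therefore continue (13) to

$$
\tfrac k2\|z^k\|^2\le\varphi(\bar x,\bar y)-\varphi(x^k,y^k)\le\ell\kappa\|z^k\|.
$$

Consequently $\|v^k\|=k\|z^k\|\le2\ell\kappa$, and $\alpha\ge1/(1+2\ell\kappa)>0$. □

We can now state [1, Theorem 4.3], keeping the order of its four statements. Statement 2 is asserted there for at least one multiplier and is obtained here for all of them.

**Theorem 4.1** *Suppose that $(\bar x,\bar y)$ solves (1) locally and that MFCQ holds at $\bar y$. Then $\Lambda\ne\emptyset$, and the following hold.*

1. *Under CRCQ at $\bar y$, the point $(\bar x,\bar y,\bar\lambda)$ is M-stationary for (2) for each $\bar\lambda\in\Lambda$ satisfying (8).*
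2. *Under CRCQ at $\bar y$ and calmness of $M$ at $(0,\bar x,\bar y)$, the point $(\bar x,\bar y,\bar\lambda)$ is M-stationary for (2) for every $\bar\lambda\in\Lambda$.*
3. *The conclusion of statement 2 holds if $M$ is calm at $(0,\bar x,\bar y)$ and either FRCQ holds at $\bar y$ or $q$ is affine.*
4. *Under LICQ at $\bar y$, theorems (A) and (B) have equivalent assumptions and equivalent conclusions. Moreover, if the unique $\bar\lambda\in\Lambda$ satisfies (8), then $(\bar x,\bar y,\bar\lambda)$ is M-stationary for (2).*

*Proof.* The set $\Lambda$ is nonempty by (5). Statements 1 and 2 are Proposition 4.1.

An affine $q$ has constant gradients and hence satisfies CRCQ. Under FRCQ all ranks in question are maximal at $\bar y$, so they remain constant nearby, and CRCQ holds again. Thus statement 3 is a special case of statement 2.

The equivalences in statement 4 are Proposition 3.1. Its last assertion follows from statement 1, because LICQ implies CRCQ. □

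Finally, we show that CRCQ cannot be omitted from statement 2.

**Example 4.1** We add an objective to the constraints of [1, Example 3.1]. Let $\omega=\mathbb R$, $(\bar x,\bar y)=0$ and

$$
q(y)=(y_1^2-y_2,\,-y_2),\qquad F(x,y)=(x,1),\qquad\varphi(x,y)=x+2y_1 .
$$

Here MFCQ holds, CRCQ fails, and $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$. For small $z\in\mathbb R^2$,

$$
M(z)=\{(x,y)\mid y_2=y_1^2,\ x=z_1-2(1-z_2)y_1\}.
$$

Replacing $x$ by $-2y_1$ shows that $M$ is calm at the origin. Since $\varphi$ vanishes on $M(0)$, the origin solves (1). For $\alpha=1$, relation (7a) gives $v_1=-1$, and the first row of (7b) then reads $2-2\bar\lambda_1=0$. Hence M-stationarity for (2) fails at every $\bar\lambda\in\Lambda$ other than $(1,0)$. △
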